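\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Hk}{\mathcal H_k}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\supn}[1]{\lVert#1\rVert_\infty}

\title{Worst-case rates and minimax optimality of\\
Bayes-optimal and multi-step lookahead policies\\ in Mat\'ern RKHSs}
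\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected improvement (EI) is the one-step truncation of a dynamic program, and
it is minimax-rate optimal over balls of a Mat\'ern RKHS. We study the dynamic
program itself and its truncations at every depth. A deterministic function in
the RKHS is evaluated exactly, at a price $c$ per evaluation. The policy
minimizes the expectation, under a fixed Gaussian-process prior, of the best
value found plus the total price. Its simple regret on stopping is $O(c)$. For
smoothness $\nu$ in dimension $d$, any method needs order $c^{-d/\nu}$
evaluations to guarantee this accuracy.

When $\nu<d/2$, we prove that the Bayes-optimal policy and all its truncations
stop after $O(c^{-d/\nu})$ evaluations, uniformly over the ball and over the
depth. They are therefore minimax-rate optimal. At every finite depth, minimax
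optimality holds up to logarithmic factors for every kernel with continuous
sample paths, hence for every $\nu$. On the torus, the Bayes-optimal policy is
minimax up to logarithmic factors for $\nu\leq d$, and for every $\nu$ when the
model includes a nugget of standard deviation $c$.

A fixed budget cannot replace the price. For kernels with the same width
bounds as a Mat\'ern kernel, the Bayes-optimal policy with budget $N$ can have
regret of order $(\log N)^{-1-\nu/d}$, while EI has regret $O(N^{-\nu/d})$.
\end{abstract}

\section{Introduction}

A deterministic function $f$ is to be minimized on a compact set $\X$ from
exact evaluations. The only assumption on $f$ is that its norm in the
reproducing-kernel Hilbert space (RKHS) $\Hk$ of a kernel $k$ is at most $B$.
The query points are chosen with the help of a fixed centered Gaussian process
$Z$ with covariance $k$.

If each evaluation has a price $c>0$, decision theory prescribes the sequential
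design and the stopping time $\tau$ that minimize
\begin{equation}\label{eq:objective}
 \E\bigl[\text{smallest observed value of $Z$}+c\,\tau\bigr].
\end{equation}
We call the solution the \emph{Bayes-optimal policy}. The \emph{depth-$h$
policy} solves the same problem with at most $h$ further evaluations, makes the
first of them, and solves the problem again. Depth $1$ is the expected
improvement (EI) policy, stopped once the largest EI is at most $c$. Depth
$\infty$ is the Bayes-optimal policy.

\paragraph{Historical background.}
The formulation of global optimization as a Bayesian dynamic program goes back
to \citet{mockus1975}, and EI arose as its one-step approximation. Deeper
approximations were developed by \citet{osborne2009}, \citet{ginsbourger2010},
\citet{wu2019} and \citet{jiang2020}; see \citet{garnett2023}.
Problem~\eqref{eq:objective} was solved by \citet{weitzman1979} for independent
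values. It is called the cost-per-sample problem by \citet{xie2024}, who relate
it to a constraint on the expected number of evaluations. For correlated values
its solution is not explicit.

\paragraph{Previous results and minimax comparisons.}
For a Mat\'ern kernel of smoothness $\nu$ on a subset of $\R^d$ with nonempty
interior, the minimax simple regret after $N$ evaluations has order
$N^{-\nu/d}$ \citep[Theorem~1]{bull2011}. \citet{vp2026} proved that EI attains
this rate for every $\nu$. This leaves the question whether the policy that EI
approximates is itself minimax, and whether the guarantee survives when one
looks further ahead.

Their proof uses the fact that a point with large EI has either a large
realized improvement or a large posterior variance. A lookahead policy has no
such property. It may query a point with negligible variance and no prospect of
improvement, because of what that value reveals elsewhere, alone or together
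with later values. Optimality under the prior does not settle the question
either. The policy expects its standardized prediction errors to be independent
standard normal variables, whereas for $f\in\Hk$ they are square summable.

\paragraph{Related work.}
The guarantees we know for such policies concern expected performance under the
prior. \citet{kharkovskii2020} approximate the Bayes-optimal value.
\citet{xie2025} bound the expected cost of EI-based and index policies for
\eqref{eq:objective} by summing their expected gains before stopping.
\citet{takeno2026} studies regret guarantees for one-step lookahead. For
finitely many noisy arms, \citet{komiyama2022} shows that the fixed-budget
Bayes-optimal policy loses the exponential frequentist rate of simpler methods.
We know of no earlier worst-case simple-regret rate over an RKHS ball for the
depth-$h$ policy with $h\geq2$.

\paragraph{Main results.}
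At every depth, the simple regret on stopping is $O(c)$
(Proposition~\ref{prop:stop}). Minimax optimality is thus a statement about the
number $\tau$ of queries, which should be of order $c^{-d/\nu}$. The following
bounds hold for every $f$ in the ball, with $\widetilde O$ hiding powers of
$\log(1/c)$.
\begin{center}
\begin{tabular}{lllll}
Depth & Domain & Smoothness & Queries & \\ \hline
every $h\leq\infty$ & compact & $\nu<d/2$ & $O(c^{-d/\nu})$
  & Theorem~\ref{thm:all}\\
every $h<\infty$ & compact & every $\nu$ & $\widetilde O(c^{-d/\nu})$
  & Theorem~\ref{thm:finite}\\
$\infty$ & torus & $\nu\leq d$ & $\widetilde O(c^{-d/\nu})$
  & Theorem~\ref{thm:exact}\\
$\infty$, with a nugget & torus & every $\nu$ & $\widetilde O(c^{-d/\nu})$
  & Theorem~\ref{thm:nugget}
\end{tabular}
\end{center}
The first two theorems use only the Kolmogorov widths of the kernel, and the
second gives minimax optimality up to logarithms for every kernel.
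Theorem~\ref{thm:budget} shows that width bounds give no polynomial rate for
the Bayes-optimal policy with a fixed budget.

\paragraph{Query bounds from the value function.}
We never identify the selected points. The Bellman equation says that each
query lowers the optimal expected loss by $c$, on average over the predicted
observation. The actual observation differs from a predicted one by a shift of
the posterior mean along a Newton basis function. The value function is
Lipschitz under such shifts, and the widths control the sup norms of the Newton
basis. This proves Theorem~\ref{thm:all}. For smoother kernels we show in
addition that queries carrying little information cannot keep paying for
themselves.

\paragraph{Scope and organization.}
At depth $\infty$ without a nugget, we do not reach the minimax exponent for
$\nu>d$ on the torus, or for $\nu>d/2$ on a general domain.
Section~\ref{sec:setting} defines the policies, and
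Sections~\ref{sec:all}--\ref{sec:torus} bound their number of queries.
Section~\ref{sec:budget} treats a fixed budget and
Section~\ref{sec:minimax} the minimax comparison. The longer proofs are in the
appendices.

\section{Setting and preliminary results}\label{sec:setting}

\subsection{Fixed-prior model and Newton basis}

Let $\X$ be a nonempty compact metric space. The centered prior process has
continuous paths and covariance $k$, with $k(x,x)\leq1$. A prior scale is
absorbed by rescaling $f$, $B$ and $c$. The number
$\kappa:=(\E\supn Z^2)^{1/2}$ is finite. Norms and inner products of functions
are those of $\Hk$ unless marked otherwise, so $\supn u\leq\norm u$. We write
$\ell:=\log(1/c)$, $\Phi$ and $\phi$ for the standard normal distribution
function and density, and $\xi$ for a standard normal variable.

The Kolmogorov widths of the kernel are
$$
 d_m:=\inf_{\dim F\leq m}\ \sup_{x\in\X}
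 \operatorname{dist}\bigl(k(\cdot,x),F\bigr).
$$
If the supremum is at most $t$ for a subspace $F$ with projector $\Pi_F$, then
\begin{equation}\label{eq:split}
 \supn u\leq\norm{\Pi_Fu}+t\norm u,\qquad u\in\Hk.
\end{equation}
A Mat\'ern kernel on a compact subset of $\R^d$ has $d_m=O(m^{-\nu/d})$
\citep[Lemma~E.1]{vp2026}.

For a nonempty finite $X\subset\X$, let $\HH_X$ be the space of functions in
$\Hk$ that vanish on $X$. Its kernel $k_X$ is the posterior covariance. Let
$G_X$ be a centered Gaussian process with this covariance. Jensen's inequality
gives $\E\supn{G_X}^2\leq\kappa^2$. Put
$$
 s_X(x):=k_X(x,x)^{1/2},\qquad v_{X,x}:=k_X(\cdot,x)/s_X(x),
$$
with $v_{X,x}:=0$ when $s_X(x)=0$.

A \emph{state} is a pair $(X,\mu)$, where $\mu$ is any continuous function. In
this state the model is $Z=\mu+G_X$, and a query at $x$ leads to the random
state $(X\cup\{x\},\mu+\xi v_{X,x})$.

For $\norm f\leq B$, let $X_0$ be an arbitrary initial design, $X_n$ the design
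after the further queries $x_1,\dots,x_n$, and $\mu_n$ the kernel interpolant
of $f$ on $X_n$. The functions $v_n:=v_{X_{n-1},x_n}$ form the Newton basis
\citep{muller2009}. The nonzero ones are orthonormal, and with
$a_n:=\langle f,v_n\rangle$,
\begin{equation}\label{eq:trajectory}
 \mu_n=\mu_{n-1}+a_nv_n,\qquad \sum_na_n^2\leq B^2,\qquad
 \supn{\mu_n}\leq B,\qquad |f-\mu_n|\leq Bs_{X_n}.
\end{equation}
The simple regret is $r_n:=\min_{X_n}f-\min_\X f$.

\subsection{Plans and value functions}

A \emph{plan} $\pi$ is a Borel rule that chooses queries sequentially and
decides when to stop. Let $\PP_h$ be the set of plans with at most $h$ queries,
and $\PP_\infty:=\bigcup_h\PP_h$. The loss $L_\pi$ is the minimum of $Z$ over
$X$ and the queried points, plus $c$ times the number of queries. Define
$$
 V_h(X,\mu):=\inf_{\pi\in\PP_h}\E L_\pi,\qquad 0\leq h\leq\infty.
$$
Allowing unbounded stopping times does not change $V_\infty$, by dominated
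convergence. The values decrease with $h$, and
\begin{equation}\label{eq:range}
 -\supn\mu-\kappa\leq V_h(X,\mu)\leq V_0(X,\mu)=\min_X\mu.
\end{equation}
With the convention $\infty-1=\infty$, the \emph{gain} of a query is
\begin{equation}\label{eq:gain}
 \Gamma_h(x;X,\mu):=V_{h-1}(X,\mu)
 -\E V_{h-1}\bigl(X\cup\{x\},\mu+\xi v_{X,x}\bigr).
\end{equation}
It is nonnegative, since a plan can ignore an observation. The gain $\Gamma_1$
is EI.

\begin{lemma}[Regularity of the value function]\label{lem:value}
For every $h$ and $X$, the map $\mu\mapsto V_h(X,\mu)$ is concave and
$1$-Lipschitz for the sup norm. For $h\geq1$, the infimum of $\E L_\pi$ over
the plans in $\PP_h$ that begin with $x$ is $V_{h-1}+c-\Gamma_h(x)$. Hence
\begin{equation}\label{eq:bellman}
 V_h=\min\Bigl\{V_0,\ V_{h-1}+c-\sup_x\Gamma_h(x)\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu$ is known, a plan can be written as a rule that acts on the centered
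observations $Z(y)-\mu(y)$. For a fixed rule of this kind, the queries do not
depend on $\mu$, and the loss is concave and $1$-Lipschitz in $\mu$. Both
properties pass to expectations and infima.

Conditioning on the first observation shows that no plan beginning with $x$
does better than $V_{h-1}+c-\Gamma_h(x)$. Conversely, divide a long interval of
values of $\xi$ into finitely many short ones. On each, use one rule that is
nearly optimal at its midpoint, and stop outside the long interval. By the
Lipschitz property, the resulting plans approach that value.
\end{proof}

\subsection{Lookahead policies and regret on stopping}

By \eqref{eq:bellman} and $V_h\leq V_{h-1}\leq V_0$,
\begin{equation}\label{eq:gamma}
 \gamma:=c+V_{h-1}-V_h=\max\Bigl\{c,\ \sup_x\Gamma_h(x)\Bigr\}.
\end{equation}
Let $\gamma_n$ be this quantity in the state $(X_n,\mu_n)$.

\begin{definition}[Weak depth-$h$ policy]\label{def:policy}
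Fix $\eta\in(0,1]$. In the state $(X_n,\mu_n)$, a weak depth-$h$ policy may
stop only if $V_h=V_0$, and may query $x_{n+1}$ only if
\begin{equation}\label{eq:weak}
 \Gamma_h(x_{n+1};X_n,\mu_n)\geq\eta\gamma_n.
\end{equation}
We write $\tau$ for its number of queries after the initial design.
\end{definition}

Every policy that takes an optimal action in \eqref{eq:bellman} at each state
is weak with $\eta=1$, however ties are broken. For $\eta<1$, a permitted
action exists even when the supremum is not attained.

\begin{proposition}[Regret on stopping]\label{prop:stop}
If a weak depth-$h$ policy stops, then $r_\tau\leq c/\Phi(-B)$.
\end{proposition}

\begin{proof}
A normal variable $D$ with mean $u$ and standard deviation $s$ satisfies
\begin{equation}\label{eq:scalar}
 \E D_+\geq\Phi(-R)\,(u+Rs)_+,\qquad R\geq0.
\end{equation}
On stopping, $V_1=V_0$, so EI is at most $c$ at a minimizer of $f$. Apply
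\eqref{eq:scalar} there with $R=B$, and use the last bound in
\eqref{eq:trajectory}.
\end{proof}

Inequality \eqref{eq:scalar} is a simple form of the EI comparisons in
\citet[Lemma~8]{bull2011} and \citet[Lemma~3.1]{vp2026}.

\section{One-step bound and rates at every depth}\label{sec:all}

\begin{proposition}[One-step bound]\label{prop:onestep}
Put $W_n:=V_{h-1}(X_n,\mu_n)$. For every weak depth-$h$ policy and $n<\tau$,
$$
 W_{n+1}\leq W_n-\eta c+(1+B)\supn{v_{n+1}}.
$$
\end{proposition}

\begin{proof}
By \eqref{eq:weak}, $\E V_{h-1}(X_{n+1},\mu_n+\xi v_{n+1})\leq W_n-\eta c$.
By Lemma~\ref{lem:value}, replacing $\xi$ by $a_{n+1}$ changes the left-hand
side by at most $\E|\xi-a_{n+1}|\,\supn{v_{n+1}}$.
\end{proof}

\citet{vp2026} bound the values $v_n(x_n)$, which are their innovation norms.
Here we need $v_n$ on the whole domain.

\begin{lemma}[Sup norms of the Newton basis]\label{lem:newton}
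Suppose that $d_m\leq Am^{-\alpha}$ for all $m\geq1$, with $\alpha>0$. Along
every query sequence, $\sum_{n\leq N}\supn{v_n}\leq CN\omega_\alpha(N)$, where
$C$ depends only on $A$ and $\alpha$, and
$$
 \omega_\alpha(N):=
 \begin{cases}
 N^{-\alpha},&\alpha<1/2,\\
 N^{-1/2}\log(eN),&\alpha=1/2,\\
 N^{-1/2},&\alpha>1/2.
 \end{cases}
$$
\end{lemma}

\begin{proof}
For $i\geq0$, choose a subspace of dimension at most $2^i$ that satisfies
\eqref{eq:split} with $t=2A2^{-i\alpha}$. Let $F_j$ be the sum of those with
$i\leq j$, with projector $\Pi_j$. Then $\dim F_j\leq2^{j+1}$. The function
$(\Pi_j-\Pi_{j-1})u$ is orthogonal to $F_{j-1}$, and $u-\Pi_Ju$ is orthogonal
to $F_J$. Hence
$$
 \supn u\leq C\sum_{j=0}^J2^{-j\alpha}\norm{\Pi_ju}+C2^{-J\alpha}\norm u.
$$
Bessel's inequality gives $\sum_n\norm{\Pi_jv_n}^2\leq\dim F_j$. By the
Cauchy--Schwarz inequality,
$$
 \sum_{n\leq N}\supn{v_n}
 \leq C\sqrt N\sum_{j=0}^J2^{j(1/2-\alpha)}+CN2^{-J\alpha}.
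$$
Take $J=\lfloor\log_2N\rfloor$.
\end{proof}

\begin{theorem}[Rates at every depth]\label{thm:all}
Suppose that $d_m\leq Am^{-\alpha}$ for all $m\geq1$. There is a constant $C$,
depending only on $A,\alpha,B,\kappa,\eta$, with the following property. For
every $1\leq h\leq\infty$, every initial design and every $\norm f\leq B$, a
weak depth-$h$ policy can make $N\geq1$ queries only if
$c\leq C\omega_\alpha(N)$. In particular, it stops. For a Mat\'ern kernel with
$\nu<d/2$ on any compact subset of $\R^d$,
$$
 \tau=O(c^{-d/\nu}),\qquad r_\tau=O(c),
$$
uniformly in $h$, in the initial design and in $f$.
\end{theorem}

\begin{proof}
Sum Proposition~\ref{prop:onestep}. By \eqref{eq:range} and
Lemma~\ref{lem:newton},
$$
 \eta cN\leq2B+\kappa+C(1+B)N\omega_\alpha(N).
$$
Since $N\omega_\alpha(N)\geq1$, the first assertion follows. For the Mat\'ern
kernel, take $\alpha=\nu/d$ and use Proposition~\ref{prop:stop}.
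\end{proof}

The exponent in Lemma~\ref{lem:newton} cannot exceed $1/2$ for general
orthonormal families, whose $N$ members can all equal $\sqrt{k(x,x)/N}$ at one
point $x$. Faster rates require more of the optimality of the plans.

\section{Finite depth and arbitrary kernels}\label{sec:finite}

\begin{theorem}[Finite depth]\label{thm:finite}
Let $h<\infty$ and $p:=3h+9$. There is $c_0>0$, depending only on
$h,B,\kappa,\eta$, such that for $c\leq c_0$, every initial design and every
$\norm f\leq B$, every weak depth-$h$ policy satisfies
$$
 \tau\leq\ell^{p}\,\min\{m\geq1:\ d_m\leq c\,\ell^{-p}\}.
$$
For a Mat\'ern kernel of any smoothness, $\tau=O(c^{-d/\nu}\ell^{p(1+d/\nu)})$.
\end{theorem}

\paragraph{Proof idea.}
Call a block of consecutive queries quiet if it says almost nothing about the
function at accuracy $c$. A determinant argument bounds the number of blocks
that are not quiet. A quiet block can still be useful, because it removes small
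nuisance terms from later observations. But $h$ later observations are only $h$
linear measurements of the process, and such measurements improve on the
optimal plan by at most $\gamma$ times a power of $\ell$. Each query of the
block gains a fixed fraction of $\gamma$. Quiet blocks are therefore short.

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

\section{The Bayes-optimal policy for smooth Mat\'ern kernels}\label{sec:torus}

In this section $h=\infty$, $\X=\R^d/\mathbb Z^d$, and $k$ is the periodic
Mat\'ern kernel. Its RKHS norm is
\begin{equation}\label{eq:periodic}
 \norm u^2=\sum_{p\in\mathbb Z^d}\sigma(p)|\widehat u(p)|^2,\qquad
 \sigma(p):=\sigma_0(\sigma_1+|p|^2)^{\nu+d/2},
\end{equation}
where $\sigma_0,\sigma_1>0$ and $k(x,x)=1$. Fourier truncation gives
$d_m=O(m^{-\nu/d})$. The constants $C$ and $c_0$ below depend only on $k$, $B$
and $\eta$.

\subsection{The interpolation model}

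\begin{theorem}[Smoothness up to the dimension]\label{thm:exact}
Let $\nu\leq d$ and $c\leq c_0$. For every initial design and every
$\norm f\leq B$, every weak depth-$\infty$ policy satisfies
$$
 \tau\leq Cc^{-d/\nu}\ell^{1+3d/\nu}.
$$
\end{theorem}

This range includes Mat\'ern-$1/2$ in every dimension, Mat\'ern-$3/2$ for
$d\geq2$, and Mat\'ern-$5/2$ for $d\geq3$.

\paragraph{Proof idea.}
A mesh of $O(\ell)$ points, graded toward $x$, screens $Z(x)$ from the rest of
the process, whatever else has been observed. A plan of unlimited depth can
always buy this mesh. The value function is therefore within $O(c\ell)$ of a
Gaussian average, which is smooth. Together with concavity, this replaces the
first-order error in Proposition~\ref{prop:onestep} by a second-order one.

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\subsection{The model with a nugget}

Implementations usually add a small constant to the diagonal of the kernel
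matrix. We take this constant to be $c^2$. The policy then plans as if each
observation carried an independent $\mathcal N(0,c^2)$ error. The values it
receives are still the exact values of $f$.

In this model $X$ is a list with repetitions, and $k_X$ is the reproducing
kernel of $\Hk$ for the inner product
\begin{equation}\label{eq:nuggetform}
 \cA_X(u,w):=\langle u,w\rangle+c^{-2}\sum_{y\in X}u(y)w(y).
\end{equation}
A query at $x$ moves the mean by $\xi k_X(\cdot,x)/(s_X^2(x)+c^2)^{1/2}$. A plan
ends by recommending a point $\widehat x$, and its loss is $Z(\widehat x)$ plus
the total price, so $V_0=\min_\X\mu$. With these changes, the gain
\eqref{eq:gain}, Lemma~\ref{lem:value} and Definition~\ref{def:policy} carry
over. On stopping, the policy recommends a minimizer $\widehat x$ of the
posterior mean.

\begin{theorem}[Every smoothness]\label{thm:nugget}
Let $\nu>0$ and $c\leq c_0$. In the model with a nugget, for every initial
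design and every $\norm f\leq B$, every weak depth-$\infty$ policy satisfies
$$
 f(\widehat x)-\min_\X f\leq\frac{4c}{\Phi(-B)},\qquad
 \tau\leq Cc^{-d/\nu}\ell^{3+3d/(2\nu)}.
$$
\end{theorem}

\paragraph{Proof idea.}
Screening and a coupling show that knowing $Z(x)$ exactly is worth $O(c\ell)$.
A query at $x$ is a signal about $Z(x)$ of strength $s_X(x)/c$. It follows that
\begin{equation}\label{eq:gainbound}
 \Gamma_\infty(x;X,\mu)\leq C\ell^{3/2}s_X(x)+Cc^2
 \qquad\text{whenever }\supn\mu\leq B.
\end{equation}
The policy can therefore only query points with $s_X(x)\geq c\ell^{-3/2}/C$,
and the widths limit the number of such queries.

\begin{proof}
See Appendix~\ref{app:nugget}.
\end{proof}

\section{A fixed budget in place of a price}\label{sec:budget}

Return to the model without a nugget and set $c=0$. The Bayes-optimal policy
with budget $N$ queries a maximizer of $\Gamma_j$ when $j$ of its $N$
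post-initial queries remain.

\begin{theorem}[Failure with a fixed budget]\label{thm:budget}
For every $\alpha>0$ there is $C_\alpha$ such that the following holds for all
large $N$. There are a compact set $\X$, a kernel with $d_m\leq m^{-\alpha}$
for all $m\geq1$ and $\kappa\leq C_\alpha$, a one-point initial design and an
objective with $\norm f\leq2$, for which every Bayes-optimal policy with budget
$N$ has
$$
 r_N\geq C_\alpha^{-1}(\log N)^{-\alpha-1}.
$$
\end{theorem}

On the same problems EI has regret $O(N^{-\alpha})$, with a constant that
depends only on $\alpha$ \citep[Theorem~4.4 and Corollary~5.3]{vp2026}.
Theorems~\ref{thm:all} and~\ref{thm:finite} also apply to them uniformly.

\paragraph{Proof idea.}
The domain contains $J\asymp\log N$ independent regions of large variance. They
share a small component that takes $N-J$ queries to learn. The optimal policy
learns it first, so that one visit to each region suffices. A further point is
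ignored, because it matters only if all $J$ regions disappoint, an event of
probability about $2^{-J}$. For a suitable $f$ in the ball they all do, and by
then the budget is spent.

\begin{proof}
See Appendix~\ref{app:budget}.
\end{proof}

\section{Minimax comparison}\label{sec:minimax}

Let $B>0$. Let $N_*(\eps)$ be the least number of evaluations with which some
deterministic method, free to recommend any point, has regret at most $\eps$ on
the whole ball. The classical lower bound
\begin{equation}\label{eq:lower}
 B\,d_{N_*(\eps)+1}\leq\eps
\end{equation}
holds for every kernel. Indeed, run the method on the zero function, and let
$X$ consist of its queries and its recommendation. It behaves identically on
$-Bv_{X,x}$, where its regret is at least $Bs_X(x)$, and
$\sup_xs_X(x)\geq d_{|X|}$.

\begin{corollary}[Minimax optimality for every kernel]
In the setting of Theorem~\ref{thm:finite},
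$$
 r_\tau\leq c/\Phi(-B),\qquad
 \tau\leq\ell^p\bigl\{N_*(Bc\,\ell^{-p})+1\bigr\}.
$$
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:stop}, Theorem~\ref{thm:finite}
and~\eqref{eq:lower}.
\end{proof}

To obtain rates in terms of a budget, start with a price $c\leq c_0$, and halve
it each time the policy stops, keeping all the data. After $N$ queries, return
the recommendation of the last completed stage. If the policy stops forever
without a further query, its best value is already optimal in the interpolation
model; with a nugget, return the recommendation of a sufficiently late stage.

\begin{corollary}[Minimax rates for Mat\'ern kernels]
With price halving, the worst-case regret after $N$ queries is $O(N^{-\nu/d})$
at every depth when $\nu<d/2$. It is $O(N^{-\nu/d}(\log N)^q)$, for some $q$,
in the Mat\'ern settings of Theorems~\ref{thm:finite}, \ref{thm:exact}
and~\ref{thm:nugget}.
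\end{corollary}

\begin{proof}
The bounds on $\tau$ do not depend on the initial design, so they apply to each
stage. They grow geometrically. All stages with price at least $c$ therefore
end within $O(c^{-d/\nu})$, respectively $\widetilde O(c^{-d/\nu})$, queries.
Every later recommendation has regret $O(c)$.
\end{proof}

These rates match the lower bound of \citet[Theorem~1]{bull2011}, which holds
for randomized methods on domains with nonempty interior. Its proof uses
disjoint bump functions and applies equally on the torus.

\section{Discussion}

The minimax property of EI is shared by the dynamic program from which EI is
derived, in the cases listed in the introduction, provided that evaluations are
priced. The price does two things. It makes stopping a worst-case certificate,
and it forces every query to pay for itself. With a fixed budget, the implicit
price of a query can be extremely small while substantial uncertainty remains.
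Theorem~\ref{thm:budget} exploits this.

Three questions remain open. We do not know whether the nugget in
Theorem~\ref{thm:nugget} can be removed when $\nu>d$. The screening estimate is
proved only on the torus. Finally, the kernels of Theorem~\ref{thm:budget}
depend on $N$ and are not Mat\'ern kernels, so the worst-case rate of the
fixed-budget policy for a given Mat\'ern prior is undetermined.

\appendix

\section{Finite depth}\label{app:finite}

In this appendix $h<\infty$, constants depend only on $h,B,\kappa,\eta$, and
$c$ is sufficiently small in terms of these. We write $V:=V_{h-1}$ and
$\Gamma:=\Gamma_h$.

\subsection{Comparison of plans}

A \emph{linear measurement} is a variable in the closed linear span of the
$G_X(y)$, $y\in\X$.

\begin{lemma}[Value of a few linear measurements]\label{lem:few}
There is $\Lambda=C\ell^{(h+2)/2}\geq1$ with the following property. In any
state, let $L_0$ be the loss of a plan in $\PP_{h-1}$ with $\E L_0\leq V+c$. If
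the point $\widehat y$ is determined by at most $h$ sequentially chosen linear
measurements, then
$$
 \E\bigl(L_0-Z(\widehat y)\bigr)_+\leq\Lambda\gamma.
$$
\end{lemma}

\begin{proof}
Let $M$, $\mu'$, $s'$ and $e$ be the best value, the posterior mean, the
posterior standard deviation and the largest EI at the end of the plan.
Appending a query that nearly maximizes EI shows that
$V_h\leq\E L_0+c-\E e$. Thus $\E e\leq2\gamma$.

Condition on the data of the plan. Regard $Z(\widehat y)$ as one more
measurement and orthonormalize the measurements in order, adding dummy
variables in degenerate cases. This gives a standard normal vector $\zeta$ in
$\R^{h+1}$. By Bessel's inequality,
$|Z(\widehat y)-\mu'(\widehat y)|\leq Rs'(\widehat y)$, where $R:=|\zeta|$. Use
\eqref{eq:scalar}, and also $M-\mu'\leq e$ and $s'\leq1$, to obtain
$$
 \bigl(M-Z(\widehat y)\bigr)_+
 \leq\sup_y\bigl(M-\mu'(y)+Rs'(y)\bigr)_+
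 \leq\min\{e/\Phi(-R),\ e+R\}.
$$
The density of $R$ is proportional to $R^he^{-R^2/2}$, and
$1/\Phi(-R)\leq C(1+R)e^{R^2/2}$. Integrate the first bound over
$R\leq2\sqrt\ell$ and the second over the rest. The conditional expectation is
at most $C\ell^{(h+2)/2}e+Cc$. Finally, $L_0\leq M+hc$ and $c\leq\gamma$.
\end{proof}

\begin{lemma}[Small shifts]\label{lem:shift}
Let $0<\beta\leq1$ and $g\in\HH_X$, with $\norm g\leq\beta/(8\sqrt\ell)$. Write
$\E_g$ for expectation in the state $(X,\mu+g)$. If $F\geq0$ is a function of
the path with $L^2$ norm at most $S$ in both states, then
$|\E_gF-\E F|\leq\beta\,\E F+3c^2S$.
\end{lemma}

\begin{proof}
By the Cameron--Martin theorem, the density is
$\exp(\norm g\zeta-\norm g^2/2)$, where $\zeta$ is normal with variance one and
with mean $0$ or $\norm g$ in the two states. On $\{|\zeta|\leq3\sqrt\ell\}$ the
density is within $\beta$ of one. The complement has probability at most $2c^4$
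in both states. Apply the Cauchy--Schwarz inequality there.
\end{proof}

Set $\beta:=\eta/(64\Lambda)$ and $\eps_1:=\beta/(8\sqrt\ell)$.

\begin{lemma}[Stability of the gain]\label{lem:stable}
Suppose that $\supn\mu\leq B$ and $\Gamma(x;X,\mu)\geq\eta\gamma$, where
$\gamma$ refers to $(X,\mu)$. If $g\in\HH_X$, $\norm g\leq\eps_1$ and
$\supn{u-g}\leq\eps_1c$, then $\Gamma(x;X,\mu+u)\geq\eta\gamma/2$.
\end{lemma}

\begin{proof}
In the state $(X,\mu)$, Lemma~\ref{lem:value} provides a plan in $\PP_h$ that
begins with $x$ and whose loss $L_1$, without the price of that query,
satisfies $\E L_1\leq V-\eta\gamma+c^2$. Let $L_2$ be the loss of any plan in
$\PP_{h-1}$. Then $\E(L_2-L_1)\geq\eta\gamma-c^2$.

Lemma~\ref{lem:few} gives $\E(L_0-L_i)_+\leq\Lambda\gamma$ for $i=1,2$. Since
$\E L_1\leq\E L_0$, also $\E(L_1-L_0)_+\leq\Lambda\gamma$. Hence
$\E(L_1-L_2)_+\leq2\Lambda\gamma$. Regard the two losses as fixed functions of
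the path, and apply Lemma~\ref{lem:shift} to the positive and negative parts of
their difference:
$$
 \E_g(L_2-L_1)\geq(1-\beta)(\eta\gamma-c^2)-4\beta\Lambda\gamma-Cc^2
 \geq3\eta\gamma/4.
$$
Taking the infimum over the second plan gives
$\Gamma(x;X,\mu+g)\geq3\eta\gamma/4$. Passing from $g$ to $u$ changes the gain
by at most $2\eps_1c\leq\eta\gamma/4$.
\end{proof}

\subsection{Quiet blocks}

Let $b:=\lceil C_1\Lambda\rceil$, with $C_1$ chosen below, and
$\eps:=\eps_1/\{6b(1+B)\sqrt\ell\}$. The block of queries $n+1,\dots,n+b$ is
\emph{steady} if $\gamma_{n+i}\geq\gamma_n/2$ for $0\leq i<b$. It is
\emph{quiet} if there are $g_1,\dots,g_b\in\HH_{X_{n+b}}$ with
\begin{equation}\label{eq:quiet}
 \norm{g_i}\leq\eps,\qquad\supn{v_{n+i}-g_i}\leq\eps c.
\end{equation}
We take $g_i=0$ when $v_{n+i}=0$.

\begin{lemma}\label{lem:block}
If $C_1$ is large enough, no block of a weak depth-$h$ policy is both steady
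and quiet.
\end{lemma}

\begin{proof}
Suppose that there is one. Let $\xi_1,\dots,\xi_b$ be independent standard
normal variables, and put
$$
 \widehat V_i:=\E V\Bigl(X_{n+i},\ \mu_n+\sum_{l\leq i}\xi_lv_{n+l}\Bigr).
$$

\emph{Lower bound on the decrease.}
By \eqref{eq:gain} and \eqref{eq:trajectory},
$$
 \widehat V_i-\widehat V_{i+1}
 =\E\,\Gamma\Bigl(x_{n+i+1};X_{n+i},\
 \mu_{n+i}+\sum_{l\leq i}(\xi_l-a_{n+l})v_{n+l}\Bigr).
$$
With probability at least $1/2$, $\sum_l|\xi_l-a_{n+l}|\leq2b(1+B)$. On this
event Lemma~\ref{lem:stable} applies with $g=\sum_l(\xi_l-a_{n+l})g_l$. Gains
are nonnegative and the block is steady, so
\begin{equation}\label{eq:decrease}
 \widehat V_0-\widehat V_b\geq b\eta\gamma_n/8.
\end{equation}

\emph{Upper bound on the decrease.}
Take $G_{X_{n+b}}$ independent of the $\xi_l$, and define
$$
 Z:=\mu_n+\sum_l\xi_lv_{n+l}+G_{X_{n+b}},\qquad
 Z':=\mu_n+\sum_l\xi_lg_l+G_{X_{n+b}}.
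$$
Then $Z$ is the model in the state $(X_n,\mu_n)$, and $\E\supn{Z-Z'}\leq c$.
Let $L_0$ be as in Lemma~\ref{lem:few} for $Z$.

Let $\pi\in\PP_{h-1}$ start from the design $X_{n+b}$, and run it on $Z'$. The
values of $Z'$ on $X_{n+b}$ are deterministic, and its other values are linear
measurements of $Z$ up to known constants. Lemma~\ref{lem:few}, applied to the
best point of $\pi$, gives $\E(L_0-L_\pi(Z'))_+\leq2\Lambda\gamma_n$. Put
$$
 \overline L(Z'):=\E\bigl[\min\{L_0,1/c\}\mid Z'\bigr],\qquad
 \varphi_\pi(t):=\E\bigl[(\overline L-L_\pi)_+(Z')\bigm|(\xi_l)_l=t\bigr].
$$
By Jensen's inequality, the Gaussian mean of $\varphi_\pi$ is at most
$2\Lambda\gamma_n$.

Call $t\in\R^b$ good if $\max_l|t_l|\leq3\sqrt\ell$. The other values have
probability at most $c^4$. So, for each $\pi$, some good $t'$ has
$\varphi_\pi(t')\leq4\Lambda\gamma_n$. For good $t$ and $t'$, the conditional
laws of $Z'$ differ by a shift in $\HH_{X_{n+b}}$ of norm at most
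$6b\sqrt\ell\,\eps\leq\eps_1$. Lemma~\ref{lem:shift}, with $S=2/c$, gives
$\varphi_\pi(t)\leq8\Lambda\gamma_n+6c$ for every good $t$ and every $\pi$. For
arbitrary $t$, $\varphi_\pi(t)\leq2/c+\eps\sum_l|t_l|$, and this contributes at
most $c$ when integrated over the values that are not good. Therefore
$$
 \E V\Bigl(X_{n+b},\ \mu_n+\sum_l\xi_lg_l\Bigr)
 \geq\E\overline L(Z')-8\Lambda\gamma_n-7c.
$$
The left-hand side is at most $\widehat V_b+c$ by Lemma~\ref{lem:value}.
Moreover, $\E\overline L(Z')\geq\E L_0-c\,\E L_0^2\geq\widehat V_0-Cc$. Thus
$\widehat V_0-\widehat V_b\leq C\Lambda\gamma_n$, with $C$ independent of
$C_1$. This contradicts \eqref{eq:decrease} when $C_1>8C/\eta$.
\end{proof}

\subsection{Counting the queries}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We use a log-determinant potential, as in \citet{srinivas2010}. Put
$t:=\eps c/3$, and let $m\geq1$ satisfy $d_m\leq c\ell^{-p}$. Since
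$1/\eps\leq C\ell^{h+3}$, we have $d_m<t$. Choose $F$ of dimension at most $m$
satisfying \eqref{eq:split}. Let $P_n$ be the projector onto $\HH_{X_n}$, and
define
$$
 \Sigma_n:=\Pi_FP_n|_F,\qquad D_n:=\log\det(I+t^{-2}\Sigma_n).
$$
Then $0\leq D_n\leq Cm\ell$ and
$\Sigma_{n-1}=\Sigma_n+\Pi_Fv_n\otimes\Pi_Fv_n$.

We claim that a block is quiet if $D_n-D_{n+b}\leq\eps^2/2$. Fix $v=v_{n+i}$ in
the block and put
$$
 w:=(\Sigma_{n+b}+t^2I)^{-1}\Pi_Fv,\qquad g:=P_{n+b}w,\qquad
 q:=\langle\Pi_Fv,w\rangle=\norm g^2+t^2\norm w^2.
$$
The rank-one determinant formula gives $\log(1+q)\leq D_n-D_{n+b}$, so
$q\leq\eps^2$. Since $\Pi_F(v-g)=t^2w$, \eqref{eq:split} yields
$\supn{v-g}\leq t\eps+t(1+\eps)\leq\eps c$. This proves the claim.

By \eqref{eq:range}, $c\leq\gamma_n\leq C$. If the block after time $n$ is not
steady, then $\gamma$ halves within fewer than $b$ steps. Starting again from
that time, this can happen at most $\log_2(C/c)$ times in succession. Every
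stretch of $Cb\ell$ queries therefore contains a steady block. By
Lemma~\ref{lem:block}, $D_n$ decreases by more than $\eps^2/2$ across it. Hence
$$
 \tau\leq Cb\ell\,(1+Cm\ell\eps^{-2})\leq Cm\,\ell^{5h/2+9}\leq m\,\ell^p.
$$
\end{proof}

\section{Periodic Mat\'ern kernels}

In this appendix $k$ is given by \eqref{eq:periodic}, $V:=V_\infty$,
$\Gamma:=\Gamma_\infty$ and $m:=\nu+d/2$.

\subsection{Screening for arbitrary designs}

The screening effect in kriging is classical \citep{stein2002}, and cutoff
arguments for it appear in \citet{malqvist2014} and \citet{schafer2021}. We
need a version that holds for every $\nu$ and is unaffected by arbitrary
further observations.

Fix $x\in\X$. Let $Q_j$ be the set of points within sup-distance $2^{-j}$ of
$x$, so that $Q_0=\X$. Let $Y_j$ be the regular grid of mesh $\theta2^{-j}$,
where $1/\theta$ is an integer. Put
$$
 \lambda_j:=(\theta2^{-j})^\nu,\qquad
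 \cG_J(x):=\bigcup_{j=0}^J(Y_j\cap Q_j).
$$
The graded mesh $\cG_J(x)$ has at most $C\theta^{-d}(J+1)$ points.

Consider an inner product
$\cA(u,w)=\langle u,w\rangle+\sum_y\rho_yu(y)w(y)$, with finitely many weights
$\rho_y\geq0$. We say that it is \emph{resolved to level $J$} if
$\rho_y\geq\lambda_j^{-2}$ whenever $j\leq J$ and $y\in Y_j\cap Q_j$.

\begin{lemma}[Screening]\label{lem:screen}
There are $\theta$ and $C$, depending only on $k$, with the following property.
Let $\cA$ be resolved to level $J$, and let $\HH$ be $\Hk$ or any $\HH_X$. If
$w\in\HH$ satisfies $\cA(w,u)=0$ for all $u\in\HH$ that vanish on $Q_{J+1}$,
then
$$
 \supn w\leq C\lambda_J\,\cA(w,w)^{1/2}.
$$
\end{lemma}

\begin{proof}
Assume $\cA(w,w)=1$. The constants in this proof do not depend on $\theta$.
Choose smooth functions $\psi_0,\dots,\psi_J$ with $\sum\psi_j^2=1$, such that
$\psi_j$ is supported in $Q_j$, vanishes on $Q_{j+2}$ when $j<J$, and has
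derivatives of order $n$ bounded by $C_n2^{jn}$. Put $w_j:=\psi_jw\in\HH$ and
$E_j:=\cA(w_j,w_j)^{1/2}$. The hypothesis gives $\cA(w,\psi_j^2w)=0$ for $j<J$,
so this quantity equals one for $j=J$. Since $w=\sum_i\psi_iw_i$,
\begin{equation}\label{eq:ims}
 E_j^2=\mathbf 1_{j=J}-\sum_iK_j(\psi_iw_i,w_j),\qquad
 K_j(u,u'):=\langle u,\psi_ju'\rangle-\langle\psi_ju,u'\rangle.
\end{equation}

\emph{Sampling inequality.}
For a regular grid $Y$ of mesh $\delta$,
$\supn u\leq C(\delta^\nu\norm u+\max_Y|u|)$. To see this, truncate the Fourier
series at a small multiple of $1/\delta$. The remainder is at most
$C\delta^\nu\norm u$ by the Cauchy--Schwarz inequality. By Bernstein's
inequality, the sup norm of the truncation is at most twice its maximum on $Y$.
Since $|w_j|\leq\lambda_jE_j$ on $Y_j$, we obtain
\begin{equation}\label{eq:sampling}
 \supn{w_j}\leq C\lambda_jE_j.
\end{equation}

\emph{Distant scales.}
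If $|i-j|\geq3$, the supports of $\psi_i$ and $\psi_j$ are at distance at least
$2^{-\min(i,j)}/8$, and
$K_j(\psi_iw_i,w_j)=\langle\psi_iw_i,\psi_jw_j\rangle$. The function $\sigma$
is a symbol of order $2m$. Away from the origin, its convolution kernel on
$\R^d$ is thus $O(|z|^{-d-2m-n})$ for every $n\geq0$
\citep[Chapter~VI, Section~4]{stein1993}. After periodization it is bounded by
$C|z|^{-2d-2\nu}$. Integrating over the two supports and using
\eqref{eq:sampling} gives
$$
 |K_j(\psi_iw_i,w_j)|\leq C\theta^{2\nu}2^{-(d+\nu)|i-j|}E_iE_j.
$$

\emph{Neighboring scales.}
Let $|i-j|\leq2$. Put $r:=2^{-j}$, $\omega(p):=r^{-1}+|p|$ and
$[u]^2:=\sum_p\omega(p)^{2m-1}|\widehat u(p)|^2$. We have
$$
 K_j(u,u')=\sum_{p,q}\bigl(\sigma(p)-\sigma(q)\bigr)\,\widehat\psi_j(p-q)\,
 \overline{\widehat u(p)}\,\widehat{u'}(q).
$$
Note that $2m>1$ and $\omega(p)\leq\omega(q)(1+r|p-q|)$. The mean value theorem
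gives
$$
 |\sigma(p)-\sigma(q)|
 \leq C|p-q|\,\bigl\{\omega(p)\,\omega(q)\,(1+r|p-q|)\bigr\}^{m-1/2}.
$$
Also $|\widehat\psi_i(p)|+|\widehat\psi_j(p)|\leq C_nr^d(1+r|p|)^{-n}$ for every
$n$. Young's inequality then gives $|K_j(u,u')|\leq Cr^{-1}[u][u']$ and
$[\psi_iu]\leq C[u]$. By \eqref{eq:sampling},
$\norm{w_i}_{L^2}\leq C\theta^\nu r^mE_i$, and hence
$\sum_p\omega(p)^{2m}|\widehat w_i(p)|^2\leq CE_i^2$. H\"older's inequality
between these two bounds yields $[w_i]^2\leq C\theta^{\nu/m}rE_i^2$, and
likewise for $w_j$. Thus
$$
 |K_j(\psi_iw_i,w_j)|\leq C\theta^{\nu/m}E_iE_j.
$$

\emph{Conclusion.}
For small $\theta$, \eqref{eq:ims} implies
$E_j\leq\mathbf 1_{j=J}+\frac16\sum_i2^{-(d+\nu)|i-j|}E_i$. Since
$\sum_i2^{-d|i-j|}\leq3$, the number $E:=\max_j2^{\nu(J-j)}E_j$ satisfies
$E\leq1+E/2$. By \eqref{eq:sampling}, $\supn{w_j}\leq C\lambda_J$ for every
$j$. Finally, $w^2=\sum_jw_j^2$, with at most three nonzero terms at each
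point.
\end{proof}

From now on $\theta$ is fixed, and constants may depend on it.

\subsection{The interpolation model}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $J$ be the least index with $\lambda_J\leq c\ell^{-3}$, so that
$J\leq C\ell$. Consider the $n$th query $x=x_n$. Write $v:=v_n$,
$\HH':=\HH_{X_n}$ and $\cG:=\cG_J(x)$. Let $\mathcal S$ be the span of the
$k_{X_n}(\cdot,y)$, $y\in\cG$.

\emph{Decomposition of the Newton function.}
For $0\leq j\leq J$, define
$$
 N_j(u):=\sum_{i\leq j}\lambda_i^{-2}\sum_{y\in Y_i\cap Q_i}u(y)^2,\qquad
 q_j:=\min_{g\in\HH'}\bigl\{\norm g^2+N_j(v-g)\bigr\}.
$$
The $q_j$ are nondecreasing in $j$, and the minimizers $g_j$ lie in
$\mathcal S$. The inner product with $\cA_j(u,u)=\norm u^2+N_j(u)$ is resolved
to level $j$. Since $v\perp\HH'$, the function $v-g_j$ is $\cA_j$-orthogonal to
$\HH'$ and has squared $\cA_j$-norm $\norm v^2+q_j$. Lemma~\ref{lem:screen},
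applied in $\HH_{X_{n-1}}$, gives
$$
 \supn{v-g_j}\leq C\lambda_j\sqrt{1+q_j}.
$$
Put $g_{-1}:=0$ and $b_j:=g_j-g_{j-1}$. For $j\geq1$, Pythagoras' theorem gives
$\cA_{j-1}(b_j,b_j)\leq q_j$. If $u\in\HH'$ vanishes on $Q_j$, then
$\cA_{j-1}(\cdot,u)=\cA_j(\cdot,u)$, so $\cA_{j-1}(b_j,u)=0$.
Lemma~\ref{lem:screen}, applied in $\HH'$ at level $j-1$, gives
$$
 \norm{b_j}\leq\sqrt{q_j},\qquad\supn{b_j}\leq C\lambda_j\sqrt{q_j}.
$$
These bounds hold trivially for $j=0$.

Let $i$ be the last index with $q_i\leq1$, or $i=-1$ if there is none. Put
$$
 \Theta_n:=\lambda_J+\sum_{j=0}^J\lambda_j\min\{1,q_j\}.
$$
Either $i=J$ or $q_{i+1}>1$. Hence $v=e+\sum_{j\leq i}b_j$, with $e:=v-g_i$, and
\begin{equation}\label{eq:decomp}
 \supn e+\sum_{j\leq i}\norm{b_j}\,\supn{b_j}\leq C\Theta_n,\qquad
 \supn v^2\leq C\Theta_n.
\end{equation}
The second bound uses the Cauchy--Schwarz inequality and
$\sum_j\lambda_j\leq C$.

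\emph{Sum over the queries.}
Replacing $Y_i\cap Q_i$ by $Y_i$ in $N_j$ increases $q_j$ to
$z^\top(I+\Sigma_n)^{-1}z$. Here $z$ lists the values $v(y)/\lambda_i$ for
$i\leq j$ and $y\in Y_i$, and $\Sigma_n$ is the covariance matrix of the
corresponding variables $G_{X_n}(y)/\lambda_i$. Since
$\Sigma_{n-1}=\Sigma_n+zz^\top$, the sum of $\log(1+q_j)$ over all queries is
at most $\log\det(I+\Sigma_0)$. By Hadamard's inequality this is at most
$C(1+j)2^{jd}$. As $\nu\leq d$,
\begin{equation}\label{eq:thetasum}
 \sum_{n\leq N}\Theta_n\leq Nc\ell^{-3}+C\ell^22^{J(d-\nu)}.
\end{equation}

\emph{Second differences.}
Let $\Xi$ be a standard Gaussian vector in the Euclidean space $\mathcal S$.
The value after a free observation of $\cG$ is
$\widetilde V(\mu):=\E V(X_n\cup\cG,\mu+\Xi)$. A plan can ignore these
observations or buy them, so
\begin{equation}\label{eq:sandwich}
 \widetilde V(\mu)\leq V(X_n,\mu)\leq\widetilde V(\mu)+c|\cG|.
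\end{equation}
With $\mu=\mu_{n-1}$, put
$S(g):=2V(X_n,\mu)-V(X_n,\mu+g)-V(X_n,\mu-g)$, and define $\widetilde S$ from
$\widetilde V$ in the same way. By Lemma~\ref{lem:value}, both are convex,
vanish at zero, and are at most $2\supn g$.

For $0\neq b\in\mathcal S$, the function
$t\mapsto\widetilde V(\mu+tb/\norm b)$ is the convolution of $\phi$ with a
function of Lipschitz constant $\supn b/\norm b$. Its second derivative is
bounded by that constant, so $\widetilde S(b)\leq\norm b\supn b$. The
decomposition of $v$ has at most $J+2$ terms. Convexity and \eqref{eq:decomp}
give $\widetilde S(tv)\leq C\ell(1+t^2)\Theta_n$ for every real $t$. Take
$T:=4|\cG|/\eta\leq C\ell$. By convexity and \eqref{eq:sandwich},
$$
 \E S(\xi v)\leq\frac{\E S(T\xi v)}T
 \leq\frac{2c|\cG|+\E\widetilde S(T\xi v)}T
 \leq\frac{\eta c}2+C\ell^2\Theta_n.
$$

\emph{Conclusion.}
Let $W_n:=V(X_n,\mu_n)$. By symmetry of $\xi$ and \eqref{eq:weak},
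$$
 V(X_n,\mu_{n-1})=\E V(X_n,\mu_{n-1}+\xi v)+\tfrac12\E S(\xi v)
 \leq W_{n-1}-\tfrac34\eta c+C\ell^2\Theta_n.
$$
Passing from $\mu_{n-1}$ to $\mu_n$ adds at most
$|a_n|\supn v\leq a_n^2+C\Theta_n$. Sum over $n\leq N$, where $N\leq\tau$, and
use \eqref{eq:trajectory}, \eqref{eq:range} and \eqref{eq:thetasum}:
$$
 \tfrac34\eta cN\leq2B+\kappa+B^2+CNc/\ell+C\ell^42^{J(d-\nu)}.
$$
For small $c$, the term $CNc/\ell$ is absorbed on the left. Since
$2^J\leq C(\ell^3/c)^{1/\nu}$, the result follows.
\end{proof}

\subsection{The model with a nugget}\label{app:nugget}

Fix a state with $\supn\mu\leq B$ and a point $x$. Let $\xi$ be the
standardized value of $Z(x)$, and put $T:=\lceil c^{-5}\rceil$. Define
$$
 U(t):=\inf_{\pi\in\PP_T}\E[L_\pi\mid\xi=t],\qquad
 \Delta:=V(X,\mu)-\E U(\xi).
$$

\begin{lemma}[Value of an exact observation]\label{lem:exactvalue}
For small $c$, $\Delta\leq Cc\ell$.
\end{lemma}

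\begin{proof}
As in Lemma~\ref{lem:value}, $U$ is Lipschitz, and there is an \emph{informed}
plan that knows $Z(x)$, makes at most $T$ queries, and has expected loss at
most $\E U(\xi)+c$. We imitate it without knowing $Z(x)$.

Let $J$ be the last index with $\lambda_J\geq c$. First query $\cG_J(x)$, at a
price $O(c\ell)$, and condition on the results. Let $k_t$ be the covariance
after $t$ further queries, without knowledge of $Z(x)$, and put
$w_t:=k_t(\cdot,x)/k_t(x,x)^{1/2}$. The corresponding inner product
\eqref{eq:nuggetform} is resolved to level $J$. For it, $w_t$ has norm one and
is orthogonal to every function that vanishes at $x$. By
Lemma~\ref{lem:screen}, whatever the queries,
\begin{equation}\label{eq:wsmall}
 \supn{w_t}\leq Cc,\qquad\norm{w_t}\leq1.
\end{equation}

Let $\sin\vartheta_t$, with $|\vartheta_t|<\pi/2$, be the conditional
correlation between $Z(x)$ and the $t$th observation. Let $u_t$ and $u_t'$ be
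the changes of the posterior mean per unit of standardized prediction error at
that observation, without and with knowledge of $Z(x)$. Gaussian conditioning
gives
$$
 w_t=\frac{w_{t-1}-u_t\sin\vartheta_t}{\cos\vartheta_t},\qquad
 u_t'=\frac{u_t-w_{t-1}\sin\vartheta_t}{\cos\vartheta_t},\qquad
 \cos^2\vartheta_t=\frac{k_t(x,x)}{k_{t-1}(x,x)}.
$$
Therefore $u_t-u_t'=\tan(\vartheta_t/2)(w_{t-1}+w_t)$. Adding $T$ points
multiplies the quadratic form \eqref{eq:nuggetform} by at most $1+T/c^2$, so
\begin{equation}\label{eq:angles}
 \sum_t\tan^2(\vartheta_t/2)\leq-\sum_t\log\cos^2\vartheta_t
 \leq\log(1+T/c^2)\leq C\ell.
\end{equation}

The informed plan is a function of the standardized residual of $Z(x)$ and of
its own standardized prediction errors. These are independent standard normal
variables. Feed it instead an independent standard normal variable $\zeta_0$
and the uninformed standardized errors $\zeta_1,\zeta_2,\dots$ These inputs
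have the same law. The expected loss is the expectation of the final posterior
mean at the recommendation, plus the price. It therefore changes by at most
$\E\supn M$, where
$$
 M:=-\zeta_0w_0+\sum_{t\geq1}\zeta_t\tan(\vartheta_t/2)(w_{t-1}+w_t)
$$
is the difference between the true and the imitated final means.

The coefficients of the $\zeta_t$ are predictable. By \eqref{eq:wsmall} and
\eqref{eq:angles}, each $M(y)$ is sub-Gaussian with variance factor
$Cc^2\ell$, and $\E\norm M^2\leq C\ell$. The space $\Hk$ embeds in a H\"older
space. Hence there is a grid of at most $c^{-C}$ points such that $\supn u$
exceeds the maximum of $|u|$ on the grid by at most $c\norm u$, for all $u$.
The sub-Gaussian maximal inequality gives $\E\supn M\leq Cc\ell$. The
randomization through $\zeta_0$ is removed by fixing a favorable value.
\end{proof}

\begin{proof}[Proof of \eqref{eq:gainbound}]
The argument is a quantitative instance of the principle that weak signals have
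little value \citep{radner1984}. Take a plan that is within $c^2$ of optimal
among those that begin with $x$. Its expected total price is at most $C$, so it
makes more than $T$ queries with probability at most $Cc^4$. By the
Cauchy--Schwarz inequality, stopping it after $T$ queries costs at most $Cc^2$.

Put $\delta:=s_X(x)/c$. Given $\xi=t$, the first observation, centered and
divided by $c$, has density $\phi(y-\delta t)$. Let $\pi_y\in\PP_T$ be the
continuation after the value $y$, and put
$R_y(t):=\E[L_{\pi_y}\mid\xi=t]-U(t)$. Then
$$
 0\leq R_y(t)\leq C(c^{-4}+|t|),\qquad \int R_y(t)\phi(t)\,dt\geq\Delta,
$$
and
$$
 \iint R_y(t)\,\phi(y-\delta t)\,\phi(t)\,dt\,dy\leq\Delta-\Gamma(x)+Cc^2.
$$
Restrict the double integral to $|t|\leq t_0:=4\sqrt\ell$. On this range the
integral of $R_y\phi$ is at least $\Delta-Cc^2$, and
$$
 P:=\int\min_{|t|\leq t_0}\phi(y-\delta t)\,dy=2\Phi(-\delta t_0)
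 \in[1-\delta t_0,\,1].
$$
Thus $P(\Delta-Cc^2)\leq\Delta-\Gamma(x)+Cc^2$. By
Lemma~\ref{lem:exactvalue},
$\Gamma(x)\leq(1-P)\Delta+Cc^2\leq C\delta t_0\,c\ell+Cc^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nugget}]
With exact data, the posterior mean $\mu_n$ minimizes
$\norm u^2+c^{-2}\sum_{y\in X_n}(u-f)^2(y)$. Hence $\norm{\mu_n}\leq B$ and
$\cA_{X_n}(f-\mu_n,u)=\langle f,u\rangle$ for all $u$. The $\cA_{X_n}$-norm of
$f-\mu_n$ is thus at most $B$. So every bounded linear functional of $f$ lies
within $B$ posterior standard deviations of its posterior mean.

Suppose that the policy stops, and let $x^\star$ minimize $f$. Consider the
plan that queries $\widehat x$ and $x^\star$ and recommends the one with the
smaller observation. Its expected loss is at most
$\E\min\{Z(\widehat x),Z(x^\star)\}+4c$. It cannot beat stopping, so
$\E(Z(\widehat x)-Z(x^\star))_+\leq4c$. Now \eqref{eq:scalar} with $R=B$ gives
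the regret bound.

By \eqref{eq:weak} and \eqref{eq:gainbound}, every query satisfies
$s_{X_{n-1}}(x_n)\geq c\ell^{-3/2}/C$. Let $K_N$ be the kernel matrix of
$x_1,\dots,x_N$. Its $j$th largest eigenvalue is at most
$2Nd_{\lfloor j/2\rfloor}^2/j$ \citep[proof of Lemma~5.2]{vp2026}. The initial
design only lowers variances, so the chain rule for determinants gives
$$
 \frac N{C\ell^3}
 \leq\sum_{n\leq N}\log\Bigl(1+\frac{s_{X_{n-1}}^2(x_n)}{c^2}\Bigr)
 \leq\log\det\Bigl(I+\frac{K_N}{c^2}\Bigr)
 \leq\sum_{j\geq1}\log\Bigl(1+\frac{CN}{c^2j^{1+2\nu/d}}\Bigr).
$$
By comparison with an integral, the last sum is at most
$C(N/c^2)^{d/(d+2\nu)}$. Solving for $N$ completes the proof.
\end{proof}

\section{The fixed-budget example}\label{app:budget}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
\emph{Construction.}
Throughout, $N$ is large in terms of $\alpha$. Put
$$
 J:=\lceil(\alpha+14)\log_2N\rceil,\qquad L:=N-J,\qquad
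 a:=J^{-\alpha}/2,\qquad t:=aN^{-\alpha-2}.
$$
Let $A_1,\dots,A_J$, $D$ and the coordinates of
$\theta=(\theta_0,\dots,\theta_L)$ be independent standard normal variables.
The domain is the disjoint union of \emph{probes} $l\in\{0,\dots,L\}$, of $J$
\emph{regions}, each a copy of the unit sphere of $\R^{L+1}$, and of one point
$\star$. Set
$$
 Z(l):=t\theta_l,\qquad Z(i,y):=aA_i+t\langle y,\theta\rangle,\qquad
 Z(\star):=aD/J.
$$
Then $d_m\leq J^{-\alpha}$ for all $m$, $d_m\leq t$ for $m>J$, and $d_m=0$ for
$m\geq N+2$. Hence $d_m\leq m^{-\alpha}$. Also $\kappa\leq C_\alpha$.

The initial design is the probe $0$. Let $f$ be the path with $\theta_0=1$,
$D=-1$ and all other variables zero, so that $\norm f=\sqrt2$. If $\star$ is
never queried, then $r_N\geq a/J-t\geq J^{-\alpha-1}/4$. It remains to show
that an optimal policy never queries $\star$.

\emph{The first $L$ queries.}
Suppose that the queries so far are new probes and that $L'\geq1$ probes are
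still unobserved. Then $L'+J$ queries remain. The \emph{risk} of a plan is the
posterior expectation of its best value minus $\min Z$. We show that the next
query is again a new probe.

One plan queries the remaining probes, then each region at $-\theta/|\theta|$.
It finds the minimum over $\X\setminus\{\star\}$. By log-concavity,
$\Phi(-u)\leq\frac12e^{-u\sqrt{2/\pi}}$ for all real $u$. Its risk is therefore
at most
\begin{equation}\label{eq:goodrisk}
 a\,\E\bigl(\min_iA_i-D/J\bigr)_+
 =a\,\E\int_{D/J}^\infty\Phi(-u)^J\,du\leq a2^{-J}\leq aN^{-\alpha-14}.
\end{equation}

Now take any plan that does not begin with a new probe. If it begins in a
region, call that region $1$. A query is \emph{counted} unless it is a first
visit to a region, a query at $\star$, or a query at an already observed probe.
A query is \emph{early} if fewer than $L'$ counted queries of this plan precede
it. If all $J$ regions get visited, then every query in region $1$ is early.
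Indeed, if the plan begins there, at most $L'$ queries are counted, and each
later query in that region is one of them. Otherwise at most $L'-1$ queries are
counted.

Condition on the history before an early query $(1,y)$. There is a unit vector
$u$, supported on the $L'$ unknown coordinates of $\theta$, such that the
following change leaves the history unaltered: add $u$ to $\theta$, and
subtract $t\langle y_i,u\rangle/a$ from $A_i$ for each visited region, where
$y_i$ is the first point visited there. This is because each counted query
imposes one linear condition on $u$, and the others impose none. The change in
$(A_i)_i$ has norm at most $\sqrt J\,t/a\leq1$. Thus, conditionally, $\theta$
has an independent normal component along $u$ of variance at least $1/2$. It
falls in a given ball of radius $r$ with probability at most $2r/\sqrt\pi$.

If $|\theta|\leq N$ and $|y+\theta/|\theta||\leq N^{-5}$, then $\theta_0=1$
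implies $|y_0|\geq1/(2N)$ and $|\theta-y/y_0|\leq3N^{-3}$. Also
$\Prob(|\theta|>N)\leq1/N$. By a union bound, outside an event of probability
$2/N$, we have $|\theta|\leq N$ and every early query $(1,y)$ satisfies
\begin{equation}\label{eq:excess}
 t\bigl(\langle y,\theta\rangle+|\theta|\bigr)
 =\tfrac12t|\theta|\,\bigl|y+\theta/|\theta|\bigr|^2\geq tN^{-10}/2.
\end{equation}

Put $R:=1+\sqrt{2\log J}$, and let $\mathcal E$ be the event that
$-R-1\leq A_1\leq-R$, $A_i\geq1-R$ for $i\geq2$, and $D\geq0$. Then
$\Prob(\mathcal E)\geq\phi(R+1)/4\geq J^{-2}$. On $\mathcal E$, every point
outside region $1$ has value at least $\min Z+a$. Let $\mathcal F$ be the event
that some region is never visited and the final best value is at least
$-a(R+2)$. Given the data, the variable $A_i$ of an unvisited region is
standard normal. The risk is thus at least
$a\Phi(-R-3)\Prob(\mathcal F)\geq aJ^{-2}\Prob(\mathcal F)$.

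On $\mathcal E\cap\{|\theta|\leq N\}$ we have $\min Z\geq-a(R+2)$, so all
regions are visited unless $\mathcal F$ occurs. If
$\Prob(\mathcal F)\leq J^{-2}/4$, then \eqref{eq:excess} bounds the regret from
below with probability at least $J^{-2}/2$. In either case the risk is at least
$$
 \min\{aJ^{-4}/4,\ tN^{-10}J^{-2}/4\}\geq aN^{-\alpha-13}.
$$
This exceeds \eqref{eq:goodrisk}. By induction, the first $L$ queries are the
probes $1,\dots,L$ in some order.

\emph{The last $J$ queries.}
Now $\theta=e_0:=(1,0,\dots,0)$ is known and the best value is at most zero.
The point $-e_0$ dominates the other points of its region, so optimal queries
exist. When $j$ queries remain, at least $j$ regions are unvisited, and they
are exchangeable. A plan that begins with $\star$ may therefore be assumed
never to use one fixed unvisited region $i$.

Replace $\star$ by $(i,-e_0)$, and continue as if $D$ had the value $A_i$. This
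replaces the value $aA_i/J$ by $aA_i-t$. The final best value does not
increase: the new value is smaller when $A_i<0$, and the old one is irrelevant
when $A_i\geq0$. It decreases by at least $a/2$ when $A_i\leq-1$ and all other
$A_{i'}$ are nonnegative. This event has a positive probability that does not
depend on the plan. Hence $\star$ is never an optimal query.
\end{proof}

\end{document}
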